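# The Optimal Convergence Rate of Support Set Recovery in Noisy Distributed Compressed Sensing with Gaussian Matrices and Fixed Sparsity

Claude

*Autonomous unpublished manuscript*

Abstract—**We study a network in which each of $S$ sensors sends $M$ measurements of a $K$-sparse signal of length $N$ to a fusion center. The signals are deterministic and share a support set. The sensing matrices and the noise are independent and Gaussian. For $M>K$, Park and Lee bounded the rate at which the detection failure probability decays with $S$. We obtain the following results for fixed $M$ and $K$. 1) Suppose that $(\log N)/S$ converges, and that the empirical distribution of the coefficient vectors converges together with its second moment. We determine the optimal rate exactly, for every $M\ge1$ and every positive noise variance. A single decoder attains it without knowing the signals or the noise variance. No decoder does better, even if it is told the noise variance and the unordered list of coefficient vectors. 2) For $M>K$ and all signals whose nonzero coefficients have signal-to-noise ratio at least $\gamma>0$, a second decoder fails with probability at most $K\binom NK\big(1+\frac{\gamma^2}{4(1+\gamma)}\big)^{-S(M-K)/2}$ for every $S$. This rate is strictly better than that of Park and Lee. 3) For $\gamma\ge1$, the second rate is optimal in the worst case up to a factor depending only on $M$ and $K$, while the earlier rate is not.**

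Keywords—Distributed Compressed Sensing, Support Set Recovery, Error Exponent, Universal Decoding.

## I. INTRODUCTION

We consider a network of sensors that observe a common phenomenon and report to a fusion center (FC). Each sensor compresses its signal with its own random matrix and transmits a few noisy measurements. The signals differ from sensor to sensor, but their nonzero entries lie in the same positions. FC must find these positions, called the *support set*.

Since transmissions are costly, it is attractive to keep the number $M$ of measurements per sensor small and to gain reliability from the number $S$ of sensors. The basic quantity is then the factor by which each added sensor reduces the failure probability. We say that a probability has *rate* $p$, or *exponent* $-\log p$, if its $S$-th root tends to $p$. Smaller rates are better.

Park and Lee [1, Theorem 1] analyzed a joint typical (JT) decoder, which needs the noise variance and a threshold. They gave a failure bound with rate below one when $M$ exceeds the sparsity $K$ and every nonzero coefficient is stronger than the noise. They did not determine the best possible rate.

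This paper determines it. Let $M$ and $K$ be fixed, and let the empirical distribution of the coefficient vectors converge together with its second moment. We give the optimal exponent as a function of the limiting distribution. The result holds for each such signal sequence, not only for the worst one. It allows $M\le K$, any positive noise variance, and a signal length that grows exponentially in $S$. Moreover, one decoder is optimal for all these sequences at once.

For $M>K$ we also give a closed-form bound that holds for every $S$ and needs no limiting distribution. It strictly improves the rate of [1] wherever that rate applies.

## II. RELATED WORKS

The JT decoder of [1] extends that of Akcakaya and Tarokh [3]. Park, Yu and Lee [2] removed the condition on the noise variance and made the admissible range of the threshold explicit. They also proved a necessary condition by Fano's inequality. Their failure bound has the same rate as that of [1] and still needs $M>K$. These two papers are the closest to ours. Tang and Nehorai [5] obtained Chernoff and Fano bounds for random signals and a common sensing matrix.

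It is already known that the support set can be found with $M\le K$. Baron *et al.* [4] showed this for Gaussian signals without noise. Ramesh, Murthy and Tyagi [6] showed that, under a subgaussian prior and for $(\log K)^2\le M<K/2$, the required number of sensors is of order $(K/M)^2\log(K(N-K))$. In [7] they treated deterministic signals of bounded dynamic range when $M\ge2\log(N/\varepsilon)$, where $\varepsilon$ is the failure probability. These bounds contain unspecified constants and do not identify the exponent. Mutual information thresholds for support recovery appear in [8], [9], and the threshold $C(\mu)$ below has the same form.

Our method comes from channel coding. Decoding by minimum empirical entropy, or maximum mutual information, is classical for finite alphabets [10]. Exponents for multiple-access channels and for arbitrarily varying channels are given in [11] and [12]. Gallager [13] showed that the random coding exponent is exact for the average code; see [14] for multiple-access versions. D'yachkov [15, Sec. 6] studied universal decoding for screening experiments with binary designs and a symmetric memoryless channel. Malyutov and Sadaka [16] used empirical information to find significant inputs. General constructions of universal decoders are given in [17], [18].

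The decoding principle and the general shape of our exponent are due to this literature. Our problem differs in that the channel has a deterministic state, namely the signal, which changes at every sensor and ranges over an unbounded continuum. Our contribution is the exact exponent in this setting, including a converse against all decoders. It can exceed the random coding exponent of the averaged channel by an arbitrarily large amount (Section VII). To our knowledge, it has not been determined before.

## III. SYSTEM MODEL

Let $N>K$, and let $\mathcal I=\{i_1,\dots,i_K\}$ be the common support set of $\mathbf x_1,\dots,\mathbf x_S\in\mathbb R^N$. FC knows $K$ and the matrices $\mathbf F_s\in\mathbb R^{M\times N}$, and it receives

$$\mathbf r_s=\mathbf F_s\mathbf x_s+\mathbf n_s,\qquad s=1,\dots,S. \tag{1}$$

The entries of $\mathbf F_s$ are $\mathcal N(0,1)$, those of $\mathbf n_s$ are $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$, and all are independent. We write $\mathbf f_s(j)$ for column $j$ of $\mathbf F_s$. Logarithms are natural, $[K]=\{1,\dots,K\}$, and $[t]^+=\max(t,0)$.

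The *coefficient vector* of sensor $s$ is $\mathbf a_s=(x_s(i_1),\dots,x_s(i_K))$. These vectors are deterministic and may depend on $S$. Their empirical distribution is $\mu_S=\frac1S\sum_s\delta_{\mathbf a_s}$. We say that the signal-to-noise ratio (SNR) is *at least* $\gamma$ if $a_s(k)^2\ge\gamma\sigma^2$ for all $s$ and $k$.

Fix the list $\mathbf a_1,\dots,\mathbf a_S$. For a possibly randomized decoder $\mathcal D$, let $P_f(\mathcal D)$ be its largest failure probability over all tuples $(i_1,\dots,i_K)$ and all $S!$ assignments of the list to the sensors. If the decoder ignores the labels of sensors and columns, these probabilities are all equal. This is so for the JT decoder and for both decoders below. Put

$$P_f^*=\inf_{\mathcal D}P_f(\mathcal D). \tag{2}$$

The infimum includes decoders designed for the given list and the given $\sigma^2$.

Our asymptotic results use the following assumption.

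**Assumption A:** $M,K\ge1$ and $\sigma^2>0$ are fixed. As $S\to\infty$, we have $(\log N)/S\to R\in[0,\infty)$, $\mu_S\to\mu$ weakly, and $\int\|\mathbf a\|^2d\mu_S\to\int\|\mathbf a\|^2d\mu<\infty$.

A fixed $N$, as in [1], gives $R=0$. The conditions on $\mu_S$ hold for almost every i.i.d. sequence with finite variance. They also hold along a subsequence for any bounded signals.

## IV. DECODERS AND FAILURE EVENTS

Divide $\mathbb R$ into $2^b$ consecutive intervals, each of probability $2^{-b}$ under $\mathcal N(0,1)$. Let $\kappa_b$ be the resulting quantizer, applied entrywise. These partitions are nested and generate the Borel sets. We use

$$b=\left\lceil\frac{\log_2S}{2M(K+1)}\right\rceil,\qquad B=2^{bM(K+1)}\le2^{M(K+1)}\sqrt S. \tag{3}$$

**Definition 1:** (*Minimum Entropy Decoder*) For $|\mathcal J|=K$, let $\hat H(\mathcal J)$ be the entropy of the empirical distribution of the $S$ symbols $\kappa_b\big((\mathbf f_s(j))_{j\in\mathcal J},\mathbf r_s\big)$. The decoder $\mathcal D_{\rm ME}$ outputs the set that minimizes $\hat H$.

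The order in which $\mathcal J$ is listed does not affect $\hat H(\mathcal J)$.

The JT decoder regresses the received vector on the candidate columns. Our second decoder reverses the roles, in the spirit of inverse regression [19].

**Definition 2:** (*Reverse Regression Decoder*) Let $M>K$. For $|\mathcal J|=K$ and $j\in\mathcal J$, put

$$d(j,\mathcal J)=\sum_{s=1}^S\operatorname{dist}^2\Big(\mathbf f_s(j),\ \operatorname{span}\{\mathbf r_s,\ \mathbf f_s(l):l\in\mathcal J\setminus\{j\}\}\Big).$$

The decoder $\mathcal D_{\rm RR}$ outputs the set that minimizes $d(\mathcal J)=\max_{j\in\mathcal J}d(j,\mathcal J)$.

Neither decoder uses $\sigma^2$ or any information about the coefficients. We count ties as failures. Thus the failure event is that some $\mathcal J\ne\mathcal I$ has a score no larger than that of $\mathcal I$.

## V. PROBABILITIES OF THE FAILURE EVENTS

Let $\Gamma$ be the standard Gaussian law on $\mathbb R^M$, and let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence. For $\mathbf a\in\mathbb R^K$, let $P_{\mathbf a}$ be the law of

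$$Z=(\mathbf f_1,\dots,\mathbf f_K,\mathbf r),\qquad \mathbf r=\mathbf F\mathbf a+\mathbf n.$$

Here $\mathbf F=[\mathbf f_1\cdots\mathbf f_K]$ has independent columns of law $\Gamma$, and $\mathbf n$ is noise as in (1). The variables $Z_s=(\mathbf f_s(i_1),\dots,\mathbf f_s(i_K),\mathbf r_s)$ are independent with laws $P_{\mathbf a_s}$.

Let $\mathcal Q(\mu)$ be the set of all joint laws $Q$ of a pair $(\mathbf A,Z)$ with $\mathbf A\sim\mu$. We write $Q_{\mathbf a}$ for the conditional law of $Z$ given $\mathbf A=\mathbf a$, and $Q_Z$ for its marginal. The member with $Q_{\mathbf a}=P_{\mathbf a}$ is denoted by $\mu\otimes P$, and its $Z$-marginal by $P_\mu$.

For $L\subseteq[K]$, split $Z$ into $U_L=(\mathbf f_k)_{k\in L}$ and $V_L=((\mathbf f_k)_{k\notin L},\mathbf r)$. For $Q\in\mathcal Q(\mu)$, define

$$\Delta(Q)=D(Q\|\mu\otimes P),\qquad \Phi_L(Q)=D\big(Q_Z\,\|\,\Gamma^L\otimes Q_{V_L}\big). \tag{4}$$

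Since $\Phi_L$ depends only on $Q_Z$, we also apply it to laws of $Z$ alone. Our exponent is

$$E(\mu,R)=\inf_{Q\in\mathcal Q(\mu)}\{\Delta(Q)+\theta(Q,R)\},\qquad \theta(Q,R)=\min_{\emptyset\ne L\subseteq[K]}\big[\Phi_L(Q)-|L|R\big]^+. \tag{5}$$

The first term is the cost for the data on the correct support set to look like $Q$. The second is the cost for some $|L|$ incorrect columns to imitate the correct ones.

Define $\Phi^b_L$ by applying $\kappa_b$ to both laws in the definition of $\Phi_L$. Define $\theta^b$ and $E^b$ by (5) with $\Phi_L^b$ in place of $\Phi_L$. Lemmas 1 and 2 give upper bounds that hold for every $S$.

**Lemma 1:** For all $M\ge1$ and all signals, with $R_S=(\log N)/S$,

$$P_f(\mathcal D_{\rm ME})\le2^K(S+1)^{2B}\exp\big(-SE^b(\mu_S,R_S)\big). \tag{6}$$

**Lemma 2:** Let $M>K$, and let the SNR be at least $\gamma>0$. Then every $\mathcal J\ne\mathcal I$ with $|\mathcal J|=K$ satisfies

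$$\Pr\{d(\mathcal J)\le d(\mathcal I)\}\le Kp_{\rm RR}^S,\qquad p_{\rm RR}:=\left(1+\frac{\gamma^2}{4(1+\gamma)}\right)^{-(M-K)/2}. \tag{7}$$

Lemma 3 gives a lower bound for all decoders. We call $Q$ *regular* if $\sup_{\mathbf a}D(Q_{\mathbf a}\|P_{\mathbf a})<\infty$.

**Lemma 3:** Under Assumption A, every regular $Q\in\mathcal Q(\mu)$ satisfies

$$\limsup_{S\to\infty}-\frac1S\log P_f^*\le\Delta(Q)+\theta(Q,R). \tag{8}$$

The proofs are given in the Appendix.

## VI. CONVERGENCE RESULTS

The first proposition shows that the bounds (6) and (8) meet.

**Proposition 1:** Let Assumption A hold.

(a) With $b$ as in (3), $\liminf_{S\to\infty}E^b(\mu_S,R_S)\ge E(\mu,R)$.

(b) The infimum in (5) is unchanged if it is restricted to regular $Q$.

We next express the exponent by Gaussian integrals. Let $\varphi_\sigma$ be the density of $\mathbf n$. For a law $\nu$ on $\mathbb R^K$, put $w_\nu(\mathbf r|\mathbf F)=\int\varphi_\sigma(\mathbf r-\mathbf F\mathbf a)\,d\nu(\mathbf a)$. Gallager's function for this channel is

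$$G_L(\nu,\rho)=-\log\mathbb E_{(\mathbf f_k)_{k\notin L}}\int\Big(\mathbb E_{(\mathbf f_k)_{k\in L}}\,w_\nu(\mathbf r|\mathbf F)^{\frac1{1+\rho}}\Big)^{1+\rho}d\mathbf r. \tag{9}$$

**Proposition 2:** If $\mu$ has a finite second moment, then

$$E(\mu,R)=\min_{L\ne\emptyset}\ \max_{0\le\rho\le1}\ \sup_\nu\big\{G_L(\nu,\rho)-D(\mu\|\nu)-\rho|L|R\big\}, \tag{10}$$

$$E(\mu,0)=\min_k\ \sup_\nu\big\{G_{\{k\}}(\nu,1)-D(\mu\|\nu)\big\}. \tag{11}$$

**Proposition 3:** Let $\mu$ have a finite second moment, and put $v_k=\int a(k)^2d\mu$.

(a) $E(\mu,R)>0$ if and only if $R<C(\mu):=\min_{L\ne\emptyset}\Phi_L(P_\mu)/|L|$. If every $v_k>0$, then $C(\mu)>0$ for all $M\ge1$ and $\sigma^2>0$.

(b) Put $\bar E(\mu)=\min_k\frac M2\int\log\big(1+\frac{a(k)^2}{2\sigma^2}\big)d\mu$. Then $E(\mu,0)\le\bar E(\mu)$. If $\mu$ has finite support and entropy $H(\mu)$, then also $E(\mu,0)\ge\bar E(\mu)-H(\mu)$.

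(c) For fixed $\mu$, $\ \liminf_{\sigma\to\infty}\sigma^4E(\mu,0)\ge\frac{M(M+1)}8\min_kv_k^2$.

These proofs are also given in the Appendix.

## VII. THEOREMS AND DISCUSSIONS

**Theorem 1:** Under Assumption A,

$$\lim_{S\to\infty}-\frac1S\log P_f(\mathcal D_{\rm ME})=\lim_{S\to\infty}-\frac1S\log P_f^*=E(\mu,R). \tag{12}$$

In particular, let $N$ be fixed and let $\int a(k)^2d\mu>0$ for all $k$. Then, for every $M\ge1$ and $\sigma^2>0$, the optimal rate is $e^{-E(\mu,0)}<1$, and $\mathcal D_{\rm ME}$ attains it.

*Proof:* By (3), the prefactor in (6) is $e^{o(S)}$. Lemma 1 and Proposition 1(a) therefore give

$$\liminf-\tfrac1S\log P_f(\mathcal D_{\rm ME})\ge E(\mu,R).$$

Lemma 3 and Proposition 1(b) give

$$\limsup-\tfrac1S\log P_f^*\le E(\mu,R).$$

Since $P_f^*\le P_f(\mathcal D_{\rm ME})$, we obtain (12). The last statement follows from Proposition 3(a). Q.E.D.

We now compare with [1], [2]. Let $M>K$, let $\gamma$ be the minimum SNR, and put $\zeta(t)=t-1-\log t$. For a JT threshold $\delta$, write $t=1+M\delta/((M-K)\sigma^2)$. The rate in [1, Theorem 1] is $\max(p_c,p_i)$, where

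$$p_c=e^{-\frac{M-K}2\zeta(t)},\qquad p_i=e^{-\frac{M-K}2\zeta(t/(1+\gamma))}.$$

The Chernoff bounds behind this rate require $1<t<1+\gamma$, as stated in [2]. On this interval $\zeta(t)$ increases and $\zeta(t/(1+\gamma))$ decreases. The best threshold makes them equal, and it gives the rate

$$p_{\rm JT}=\exp\Big(-\frac{M-K}2\,\zeta\big((1+\gamma^{-1})\log(1+\gamma)\big)\Big). \tag{13}$$

**Theorem 2:** Let $M>K$, $N>K$ and $\gamma>0$.

(a) For every $S$ and all signals with SNR at least $\gamma$,

$$P_f(\mathcal D_{\rm RR})\le K\binom NKp_{\rm RR}^S. \tag{14}$$

(b) We have $p_{\rm RR}<p_{\rm JT}$. Moreover, $\log p_{\rm RR}/\log p_{\rm JT}\to2$ as $\gamma\to0$, and $p_{\rm JT}/p_{\rm RR}\sim(\frac e4\log\gamma)^{(M-K)/2}$ as $\gamma\to\infty$.

(c) There is a constant $c=c(M,K)>0$ with the following property. For every $\gamma\ge1$ and fixed $N$, some signal sequence with SNR at least $\gamma$ has $\lim_{S\to\infty}(P_f^*)^{1/S}\ge c\,p_{\rm RR}$.

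*Proof:* Part (a) follows from Lemma 2 and the union bound.

For (b), let $t_0=2(1+\gamma)/(2+\gamma)$, which lies in $(1,1+\gamma)$. By the monotonicity noted above, every admissible $t$ satisfies

$$\min\Big\{\zeta(t),\zeta\Big(\frac t{1+\gamma}\Big)\Big\}\le\max\Big\{\zeta(t_0),\zeta\Big(\frac{t_0}{1+\gamma}\Big)\Big\}<\zeta(t_0)+\zeta\Big(\frac{t_0}{1+\gamma}\Big)=\log\frac{(2+\gamma)^2}{4(1+\gamma)}.$$

Hence $p_{\rm RR}<p_{\rm JT}$. The value of $\zeta$ in (13) is $(1+o(1))\gamma^2/8$ as $\gamma\to0$. It is $\log\gamma-1-\log\log\gamma+o(1)$ as $\gamma\to\infty$. Comparison with (7) gives both limits.

For (c), rescale so that $\sigma^2=1/\gamma\le1$. Choose $\mathbf a_s\in[1,2]^K$ such that $\mu_S$ tends to the uniform law $\mu$ on $[1,2]^K$. Taking $Q=\mu\otimes P$ and $L=[K]$ in (5) gives

$$E(\mu,0)\le h(\mathbf r)-h(\mathbf r|\mathbf F),$$

where $h$ is differential entropy. Each entry of $\mathbf r$ has variance at most $4K+1$, so $h(\mathbf r)\le\frac M2\log(2\pi e(4K+1))$.

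Given $\mathbf F$, the components of $\mathbf r$ in the range of $\mathbf F$ and orthogonal to it are independent. Independent noise cannot decrease entropy, and $h(\mathbf A)=0$. Therefore

$$h(\mathbf r|\mathbf F)\ge\tfrac12\mathbb E\log\det(\mathbf F^{\rm T}\mathbf F)+\tfrac{M-K}2\log(2\pi e/\gamma).$$

The expectation is finite, so $E(\mu,0)\le\frac{M-K}2\log\gamma+c'(M,K)$. Now apply Theorem 1 and use $p_{\rm RR}\le(4/\gamma)^{(M-K)/2}$. Q.E.D.

Under Assumption A with fixed $N$, $M>K$ and SNR at least $\gamma$, the two theorems give

$$e^{-E(\mu,0)}\le p_{\rm RR}<p_{\rm JT}.$$

The first inequality can have a large gap, as the following cases show.

1) *Identical signals.* If all sensors carry the same signal with minimum SNR $\gamma$, Proposition 3(b) shows that the optimal rate is exactly $(1+\gamma/2)^{-M/2}$. For $K=4$, $M=5$ and $\gamma=3$, this is about $0.10$, while $p_{\rm RR}=0.8$ and $p_{\rm JT}\approx0.89$. Even $M=1$ gives about $0.63$. The decoder need not know that the signals are identical.

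2) *Weak noise.* Let the coefficients take finitely many nonzero values, and let $\sigma\to0$ with $\mu$ fixed. Proposition 3(b) gives $E(\mu,0)=\frac M2\log\gamma+O(1)$. This is asymptotically $M/(M-K)$ times the JT exponent, a factor of $K+1$ when $M=K+1$.

3) *Strong noise.* Let $\sigma\to\infty$ with $\mu$ fixed. The JT exponent is $(1+o(1))(M-K)\gamma^2/16$. By Proposition 3(c), the optimal exponent is asymptotically at least $2M(M+1)/(M-K)$ times as large.

The supremum over $\nu$ in (11) cannot be replaced by the choice $\nu=\mu$, which would treat the signals as i.i.d. draws from $\mu$. To see this, take $K=1$ and $\mu=\frac12(\delta_\sigma+\delta_{t\sigma})$. Inequality (22) in the Appendix gives $G_{\{1\}}(\mu,1)\le\log2+\frac M2\log\frac32$ for all $t$. In contrast, $E(\mu,0)\to\infty$ as $t\to\infty$ by Proposition 3(b). Random signals can all happen to be weak, whereas a fixed list of signals cannot.

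Finally, (14) gives an explicit design rule. If $M>K$ and the SNR is at least $\gamma$, then failure probability at most $\varepsilon$ is guaranteed by

$$S\ge\frac{2\log\big(K\binom NK/\varepsilon\big)}{(M-K)\log\big(1+\frac{\gamma^2}{4(1+\gamma)}\big)}. \tag{15}$$

## VIII. CONCLUSIONS AND FUTURE WORKS

Under Assumption A, we determined the best rate at which the detection failure probability can decay with the number of sensors. Not knowing the noise variance or the list of coefficient vectors costs nothing in this rate. For $M>K$, we also gave a closed-form bound for every $S$ whose rate strictly improves that of [1], [2].

Several questions remain. Theorem 1 keeps $M$ and $K$ fixed and averages over Gaussian matrices. The prefactor in (6) is subexponential but large, so (14) is the more useful bound for small networks. Both decoders search over all support sets, and we do not know whether an efficient decoder attains $E(\mu,R)$.

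## APPENDIX

### A. Standard Facts

We use the following properties of divergence on Euclidean spaces [20], [21].

- $D$ is jointly convex and jointly weakly lower semicontinuous. It satisfies the chain rule, the data processing inequality and Pinsker's inequality.
- The sublevel sets of $D(\cdot\|P)$ are weakly compact.
- Along nested finite partitions that generate the Borel sets, the quantized divergences increase to the full divergence.
- $\mathbb E_Qu\le D(Q\|P)+\log\mathbb E_Pe^u$ whenever $u$ is bounded above or below.

They imply four facts about $\Phi_L$. Note that $\Phi_\emptyset=0$.

**(F1)** $\Phi_L$ is convex and lower semicontinuous, since $Q\mapsto(Q_Z,\Gamma^L\otimes Q_{V_L})$ is affine and continuous. By the chain rule, $\Phi_L(Q)=\min_\tau D(Q_Z\|\Gamma^L\otimes\tau)$, where $\tau$ ranges over laws of $V_L$.

**(F2)** For $T\subseteq L$, the chain rule gives

$$\Phi_L(Q)=\Phi_{L\setminus T}(Q)+D(Q_{U_T,V_L}\|\Gamma^T\otimes Q_{V_L}).$$

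In particular, $\Phi_L$ is nondecreasing in $L$.

**(F3)** If $Q=\sum_j\alpha_jQ_j$ is a finite mixture of laws of $Z$, then $\sum_j\alpha_j\Phi_L(Q_j)\le\Phi_L(Q)+H(\alpha)$. Indeed, by (F1) the left side is at most

$$\sum_j\alpha_jD(Q_j\|\Gamma^L\otimes Q_{V_L})=\Phi_L(Q)+\sum_j\alpha_jD(Q_j\|Q),$$

and $D(Q_j\|Q)\le\log(1/\alpha_j)$.

**(F4)** By the formula for Gaussian mutual information,

$$\Phi_L(P_{\mathbf a})=\frac M2\log\Big(1+\sigma^{-2}\sum_{k\in L}a(k)^2\Big)\le\frac{M\|\mathbf a\|^2}{2\sigma^2}.$$

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Condition on $Z^S=(Z_1,\dots,Z_S)$, and let $\hat Q$ be its empirical law. For $\mathcal J\ne\mathcal I$, put $L=\{k:i_k\notin\mathcal J\}$. Let $\mathbf u$ and $\mathbf v$ be the quantized sequences of $U_L$ and $V_L$. Let $\mathbf u'$ be the quantized sequence of the columns in $\mathcal J\setminus\mathcal I$.

The symbols of $\mathbf u'$ are independent and uniform on an alphabet of size $m=2^{bM|L|}$. In terms of empirical conditional entropies, $\hat H(\mathcal J)\le\hat H(\mathcal I)$ means $H(\mathbf u'|\mathbf v)\le H(\mathbf u|\mathbf v)$.

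There are at most $(S+1)^B$ joint types of $(\mathbf u',\mathbf v)$. For fixed $\mathbf v$, each is realized by at most $e^{SH(\mathbf u'|\mathbf v)}$ sequences [10, Ch. 2]. Since $\Phi^b_L(\hat Q)=\log m-H(\mathbf u|\mathbf v)$, we get

$$\Pr\{\hat H(\mathcal J)\le\hat H(\mathcal I)\mid Z^S\}\le(S+1)^Be^{-S\Phi^b_L(\hat Q)}.$$

At most $N^{|L|}$ sets $\mathcal J$ give the same $L$. For each $L$, we take the smaller of the union bound and one. Summing over $L$ gives

$$\Pr\{\text{failure}\mid Z^S\}\le2^K(S+1)^Be^{-S\theta^b(\hat Q,R_S)}. \tag{16}$$

We average (16) by Csiszár's conditioning argument [22]. Let $\Omega$ be the event that the quantized sequence $Z^S$ has a given type, and suppose that $\Pr\{\Omega\}>0$. Let $\mathbb Q$ be the law of $Z^S$ given $\Omega$, with marginals $Q_s$. Put $Q=\frac1S\sum_s\delta_{\mathbf a_s}\otimes Q_s\in\mathcal Q(\mu_S)$. The chain rule and convexity give

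$$-\log\Pr\{\Omega\}=D\Big(\mathbb Q\,\Big\|\bigotimes_sP_{\mathbf a_s}\Big)\ge\sum_sD(Q_s\|P_{\mathbf a_s})\ge S\,D(Q\|\mu_S\otimes P).$$

The quantization of $Q_Z$ is the mean type under $\mathbb Q$, which is the given type. So $\theta^b(\hat Q,R_S)=\theta^b(Q,R_S)$ on $\Omega$. Hence $\Omega$ contributes at most $2^K(S+1)^Be^{-SE^b(\mu_S,R_S)}$ to the failure probability. Summing over at most $(S+1)^B$ types proves (6). Q.E.D.

*Lemma 2.* Fix $j\in\mathcal J\setminus\mathcal I$. If $d(\mathcal J)\le d(\mathcal I)$, then $d(j,\mathcal J)\le d(i_k,\mathcal I)$ for some $k$. Almost surely, every span in Definition 2 has dimension $K$.

The columns $\mathbf f_s(j)$ are independent of all other columns and of the received vectors. Hence $d(j,\mathcal J)$ is $\chi^2_{S(M-K)}$ and is independent of $d(i_k,\mathcal I)$.

Next, condition on $\mathbf r_s$ and on the correct columns other than $i_k$. With $a=a_s(k)$, this reveals $\mathbf y=a\mathbf f_s(i_k)+\mathbf n_s$. The conditional law of $\mathbf f_s(i_k)$ is

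$$\mathcal N\Big(\frac{a}{a^2+\sigma^2}\,\mathbf y,\ \frac{\sigma^2}{a^2+\sigma^2}\,\mathbf I\Big).$$

Its mean lies in the span of the conditioning vectors. So the $s$-th term of $d(i_k,\mathcal I)$ is distributed as $\chi^2_{M-K}/(1+a^2/\sigma^2)$, and the terms are independent. The Chernoff bound with parameter $\gamma/4$ gives

$$\Pr\{d(j,\mathcal J)\le d(i_k,\mathcal I)\}\le\Big[\Big(1+\frac\gamma2\Big)\Big(1-\frac\gamma{2(1+\gamma)}\Big)\Big]^{-S(M-K)/2}=p_{\rm RR}^S.$$

Summing over $k$ proves (7). Q.E.D.

### C. Proof of Lemma 3

Write $\Delta=\Delta(Q)$, $\theta=\theta(Q,R)$ and $\Phi_L=\Phi_L(Q)$. We may assume that $\theta<\infty$. Fix $\epsilon>0$ and an arbitrary sequence of decoders. As in sphere-packing arguments [10], we bound the failure probability under $Q$ and then change the measure. A set of sequences is *symmetric* if it is invariant under permutations of the sensors.

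**Step 1: Change of measure.** Let $\mathcal B_S$ be symmetric sets with $Q_Z^{\otimes S}(\mathcal B_S)\ge1/5$ for large $S$. We claim that, for large $S$,

$$\Big(\bigotimes_sP_{\mathbf a_s}\Big)(\mathcal B_S)\ge\tfrac16e^{-S(\Delta+\epsilon)}. \tag{17}$$

Let $p_{\mathbf a}$ and $q_{\mathbf a}$ be the densities of $P_{\mathbf a}$ and $Q_{\mathbf a}$, and put $\mathbf e=(\mathbf r-\mathbf F\mathbf a)/\sigma$. Under $P_{\mathbf a}$, the entries of $\mathbf F$ and $\mathbf e$ are independent standard Gaussians. Apply the last listed property of divergence to $u=(\|\mathbf F\|_{\rm F}^2+\|\mathbf e\|^2)/4$. By regularity, $\mathbb E_{Q_{\mathbf a}}u$ is bounded uniformly in $\mathbf a$. Moreover,

$$\log\frac{p_{\mathbf a}}{p_{\mathbf a'}}=\frac{\langle\mathbf e,\mathbf F(\mathbf a-\mathbf a')\rangle}\sigma+\frac{\|\mathbf F(\mathbf a-\mathbf a')\|^2}{2\sigma^2}.$$

So there is a constant $c_1$ such that, for all $\mathbf a$ and $\mathbf a'$,

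$$\mathbb E_{Q_{\mathbf a}}\Big|\log\frac{p_{\mathbf a}}{p_{\mathbf a'}}\Big|\le c_1\big(\|\mathbf a-\mathbf a'\|+\|\mathbf a-\mathbf a'\|^2\big). \tag{18}$$

Draw $(\mathbf A_s,Z_s)$ i.i.d. from $Q$. Weak convergence together with convergence of second moments is equivalent to convergence in the quadratic Wasserstein distance [23, Theorem 6.9]. Thus $\mu_S$ tends to $\mu$ in this distance. Almost surely, so does the empirical law of the $\mathbf A_s$.

Between two empirical laws of $S$ points, some permutation is an optimal coupling. Hence there is a permutation $\pi$, depending only on $\mathbf A_1,\dots,\mathbf A_S$, such that $\frac1S\sum_s\|\mathbf A_s-\mathbf a_{\pi(s)}\|^2\to0$ almost surely. Consider

$$Y_S=\frac1S\sum_s\log\frac{q_{\mathbf A_s}(Z_s)}{p_{\mathbf A_s}(Z_s)}+\frac1S\sum_s\log\frac{p_{\mathbf A_s}(Z_s)}{p_{\mathbf a_{\pi(s)}}(Z_s)}.$$

The first term tends to $\Delta$ by the law of large numbers. The second tends to zero in probability, by (18) and Markov's inequality conditional on the $\mathbf A_s$.

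For large $S$, the event $\{Z^S\in\mathcal B_S,\ Y_S\le\Delta+\epsilon\}$ therefore has probability at least $1/6$. Fix values of the $\mathbf A_s$ for which its conditional probability is at least $1/6$. On this event,

$$\prod_sp_{\mathbf a_{\pi(s)}}(Z_s)\ge e^{-S(\Delta+\epsilon)}\prod_sq_{\mathbf A_s}(Z_s).$$

Integration gives (17) with $\mathbf a_{\pi(s)}$ in place of $\mathbf a_s$. Since $\mathcal B_S$ is symmetric, the permutation can be dropped.

**Step 2: A family of support sets.** Choose a nonempty $L$ that minimizes $\Phi_L-|L|R$. Then $\Phi_L<\infty$. If $R=0$, choose $|L|=1$, as (F2) permits. Put $n=1+\lfloor(N-K)/|L|\rfloor$. Then $n\ge2$ for large $S$, and both $\frac1S\log n$ and $\frac1S\log(n-1)$ tend to $R$.

Take disjoint sets $\mathcal G_1,\dots,\mathcal G_K\subseteq\{1,\dots,N\}$, of size $n$ for $k\in L$ and of size one otherwise. Let $\mathbf i=(i_1,\dots,i_K)$ be uniform on their product.

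Permuting the sensors at random before decoding does not increase $P_f$, so we assume that the decoder does this. Let $g(z^S)$ be its failure probability given $Z^S=z^S$, averaged over $\mathbf i$ and the remaining Gaussian columns. Then $g$ is symmetric, and $P_f$ is at least the mean of $g$ under $\bigotimes_sP_{\mathbf a_s}$.

We will show that, for large $S$,

$$Q_Z^{\otimes S}\Big\{g\ge\tfrac15e^{-S(\theta+\epsilon)}\Big\}\ge\tfrac15. \tag{19}$$

Together with (17), this gives $P_f\ge\frac1{30}e^{-S(\Delta+\theta+2\epsilon)}$. Since $\epsilon$ and the decoders are arbitrary, (8) follows.

Let $\mathbb Q_0$ be the experiment in which $\mathbf i$ is uniform, the $Z_s$ are i.i.d. with law $Q_Z$, and the other columns are Gaussian. Write $Z_s=(U_s,V_s)$ for the split given by $L$. Let $\ell(u,v)$ be the conditional density of $U_L$ given $V_L=v$ under $Q$, with respect to $\Gamma^L$.

**Step 3: The case $\Phi_L<|L|R$.** Here $\theta=0$, and the usual strong converse argument applies. Choose $\beta$ with $\Phi_L<\beta<|L|R$. Let $\mathbb Q_*$ be the law of the data when the $V_s$ are i.i.d. with law $Q_{V_L}$ and all other columns are independent Gaussians. This law does not depend on $\mathbf i$.

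Given $\mathbf i$, the data under $\mathbb Q_0$ have density $\prod_s\ell(U_s,V_s)$ with respect to $\mathbb Q_*$. Therefore

$$\mathbb Q_0\{\text{success}\}\le\mathbb Q_0\Big\{\prod_s\ell(U_s,V_s)>e^{S\beta}\Big\}+\frac{e^{S\beta}}{n^{|L|}}\sum_{\mathbf i}\mathbb Q_*\big\{\text{output}=\{i_1,\dots,i_K\}\big\}.$$

The first term tends to zero by the law of large numbers. The sum is at most one, because different tuples give different sets. So the second term also tends to zero. Thus $\mathbb E_{\mathbb Q_0}g\to1$, which implies (19).

**Step 4: The case $\Phi_L\ge|L|R$.** Now $\theta=\Phi_L-|L|R$. By the choice of $L$, we have $\Phi_{L'}\ge|L'|R$ for every $L'\subseteq[K]$.

We modify $\mathbb Q_0$ by planting a second support set. Choose $j_k$ uniformly from $\mathcal G_k\setminus\{i_k\}$ for each $k\in L$, independently, and put $j_k=i_k$ for $k\notin L$. At each sensor, replace the columns $(j_k)_{k\in L}$ by a fresh draw $U'_s$ from the density $\ell(\cdot,V_s)$. Call this experiment $\mathbb Q_1$.

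The joint law of $\mathbf i$, $\mathbf j$ and the data is unchanged when $\mathbf i$ and $\mathbf j$ are exchanged. The decoder is therefore equally likely to output either of the two sets, and so $\mathbb Q_1\{\text{failure}\}\ge1/2$.

Given $\mathbf i$ and $Z^S$, the density of the data under $\mathbb Q_1$ with respect to $\mathbb Q_0$ is

$$W=(n-1)^{-|L|}\sum_{\mathbf j'}\prod_s\ell\big((\mathbf f_s(j'_k))_{k\in L},V_s\big),$$

where $\mathbf j'$ ranges over the possible values of $\mathbf j$.

We bound $W$ under $\mathbb Q_1$. For $T\subseteq L$, let $\ell_T$ be the integral of $\ell$ over the columns in $L\setminus T$ with respect to $\Gamma^{L\setminus T}$. At most $(n-1)^{|L|-|T|}$ tuples $\mathbf j'$ agree with $\mathbf j$ on exactly the subset $T$ of $L$. Their columns in the positions $L\setminus T$ are independent Gaussians. Consequently,

$$\mathbb E_{\mathbb Q_1}\big[W\mid\mathbf i,\mathbf j,(Z_s,U'_s)_{s\le S}\big]\le\sum_{T\subseteq L}(n-1)^{-|T|}\prod_s\ell_T(U'_{s,T},V_s).$$

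The pairs $(U'_s,V_s)$ are i.i.d. with law $Q_Z$. By (F2) and the law of large numbers, $\frac1S\log$ of the term indexed by $T$ tends in probability to

$$\Phi_L-\Phi_{L\setminus T}-|T|R\le\Phi_L-|L|R=\theta.$$

Conditional Markov's inequality now gives $\mathbb Q_1\{W>e^{S(\theta+\epsilon)}\}\to0$. Put

$$X=\mathbb Q_1\{\text{failure},\ W\le e^{S(\theta+\epsilon)}\mid Z^S\}.$$

For large $S$, the mean of $X$ is at least $2/5$. Since $0\le X\le1$, we have $X\ge1/5$ with probability at least $1/5$. By the definition of $W$, also $X\le e^{S(\theta+\epsilon)}g(Z^S)$. Finally, $Z^S$ has law $Q_Z^{\otimes S}$ under $\mathbb Q_1$. This proves (19). Q.E.D.

### D. Proof of Proposition 1

(a) We may assume that the lower limit is finite, and we pass to a subsequence that attains it. Choose $Q^S\in\mathcal Q(\mu_S)$ within $1/S$ of the infimum that defines $E^b(\mu_S,R_S)$. Then $D(Q^S\|\mu_S\otimes P)\le c_2$ for some constant $c_2$.

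The pair $(\mathbf A,Z)$ is a continuous function of $(\mathbf A,\mathbf F,\mathbf n)$. Hence $\mu_S\otimes P\to\mu\otimes P$ weakly, and this sequence is tight. For every event $\Omega$, data processing gives

$$Q^S(\Omega)\log\frac1{(\mu_S\otimes P)(\Omega)}\le c_2+\log2.$$

So $(Q^S)$ is tight as well. Along a further subsequence, $Q^S\to Q\in\mathcal Q(\mu)$. Lower semicontinuity gives $\Delta(Q)\le\liminf D(Q^S\|\mu_S\otimes P)$.

In particular, $Q_Z$ has a density, so the boundaries of the quantization cells are $Q_Z$-null. Fix a level $b_0$. The level-$b_0$ cell probabilities converge, and hence $\theta^{b_0}(Q^S,R_S)\to\theta^{b_0}(Q,R)$. Since $b\to\infty$, data processing gives $\theta^b\ge\theta^{b_0}$ for large $S$. Therefore

$$\liminf E^b(\mu_S,R_S)\ge\Delta(Q)+\theta^{b_0}(Q,R).$$

As $b_0\to\infty$, the right side increases to $\Delta(Q)+\theta(Q,R)\ge E(\mu,R)$.

(b) Let $Q\in\mathcal Q(\mu)$ have $\Delta(Q)<\infty$. Put $\mathcal A_t=\{\mathbf a:D(Q_{\mathbf a}\|P_{\mathbf a})>t\}$ and $\eta=\mu(\mathcal A_t)$. Then $\eta\to0$ as $t\to\infty$.

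Define $Q^t$ by replacing $Q_{\mathbf a}$ with $P_{\mathbf a}$ on $\mathcal A_t$. This law is regular, and $\Delta(Q^t)\le\Delta(Q)$. Convexity, (F3) and (F4) give

$$\begin{aligned}\Phi_L(Q^t)&\le(1-\eta)\,\Phi_L\big(Q(\cdot\mid\mathbf A\notin\mathcal A_t)\big)+\int_{\mathcal A_t}\Phi_L(P_{\mathbf a})\,d\mu\\&\le\Phi_L(Q)+H(\eta,1-\eta)+\frac M{2\sigma^2}\int_{\mathcal A_t}\|\mathbf a\|^2d\mu.\end{aligned}$$

The last two terms vanish as $t\to\infty$. Hence $\limsup_t\theta(Q^t,R)\le\theta(Q,R)$, which proves (b). Q.E.D.

### E. Proof of Proposition 2

Fix a nonempty $L$ and $0<\rho\le1$. We first show that, for every $\nu$,

$$\inf_Q\{D(Q\|\nu\otimes P)+\rho\Phi_L(Q)\}=G_L(\nu,\rho), \tag{20}$$

where $Q$ ranges over all laws of $(\mathbf A,Z)$. For a given $Q_Z$, the least value of the first term is $D(Q_Z\|P_\nu)$.

Let $\lambda$ be the product of $\Gamma^{[K]\setminus L}$ and Lebesgue measure in $\mathbf r$. Put $m(v)=\int w_\nu^{1/(1+\rho)}d\Gamma^L$. We use the variational form in (F1), where we may assume that $\tau$ has a density $t$ with respect to $\lambda$.

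For fixed $t$, the best $Q_Z$ has density proportional to $w_\nu^{1/(1+\rho)}t^{\rho/(1+\rho)}$ with respect to $\Gamma^L\otimes\lambda$. The resulting value is

$$-(1+\rho)\log\int m\,t^{\rho/(1+\rho)}d\lambda.$$

By Hölder's inequality, its minimum over $t$ is $-\log\int m^{1+\rho}d\lambda$, attained at $t\propto m^{1+\rho}$. This proves (20).

We now impose the constraint on the law of $\mathbf A$. Put

$$\Psi(\mu')=\inf_{Q\in\mathcal Q(\mu')}\{D(Q\|\mu\otimes P)+\rho\Phi_L(Q)\}.$$

The objective is convex and has compact sublevel sets. Taking a marginal is affine and continuous, so $\Psi$ has the same two properties. Also $\Psi(\mu)<\infty$, by (F1) and (F4). Extend $\Psi$ by $+\infty$ to all finite signed measures. By the Fenchel–Moreau theorem, a proper convex lower semicontinuous function equals its biconjugate. Thus

$$\Psi(\mu)=\sup_\psi\Big\{\int\psi\,d\mu+\inf_Q\big[D(Q\|\mu\otimes P)-\mathbb E_Q\psi(\mathbf A)+\rho\Phi_L(Q)\big]\Big\},$$

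where $\psi$ ranges over bounded continuous functions.

Let $d\nu_\psi\propto e^\psi d\mu$. By (20), the expression in braces equals

$$\int\psi\,d\mu-\log\int e^\psi d\mu+G_L(\nu_\psi,\rho)=G_L(\nu_\psi,\rho)-D(\mu\|\nu_\psi).$$

Conversely, for any $\nu$ and any $Q\in\mathcal Q(\mu)$, we have $D(Q\|\nu\otimes P)=\Delta(Q)+D(\mu\|\nu)$. So (20) gives $G_L(\nu,\rho)-D(\mu\|\nu)\le\Psi(\mu)$. We conclude that

$$\inf_{Q\in\mathcal Q(\mu)}\{\Delta(Q)+\rho\Phi_L(Q)\}=\sup_\nu\{G_L(\nu,\rho)-D(\mu\|\nu)\}. \tag{21}$$

Taking $\rho=1$ and using (F2) proves (11).

For (10), restrict $Q$ to the convex set on which $\Delta$ and $\Phi_L$ are finite. This set contains $\mu\otimes P$, so (21) also holds at $\rho=0$, where both sides vanish. Write $[x]^+=\max_{0\le\rho\le1}\rho x$. The function $\Delta(Q)+\rho(\Phi_L(Q)-|L|R)$ is convex in $Q$. It is affine and continuous in $\rho$ on a compact interval. Under these conditions, Fan's minimax theorem [24] allows the infimum and the maximum to be exchanged. Then (21) gives (10). Q.E.D.

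### F. Proof of Proposition 3

(a) If $R\ge C(\mu)$, then $Q=\mu\otimes P$ gives $E(\mu,R)=0$. Conversely, suppose that $E(\mu,R)=0$. A minimizing sequence has $\Delta\to0$, so it converges to $\mu\otimes P$ by Pinsker's inequality. By (F1), $\Phi_L(P_\mu)\le|L|R$ for some nonempty $L$. Hence $R\ge C(\mu)$.

If $C(\mu)=0$, then (F2) gives $\Phi_{\{k\}}(P_\mu)=0$ for some $k$. So $\mathbf f_k$ is independent of $\mathbf r$. But $\mathbb E[\|\mathbf r\|^2\mid\mathbf f_k]$ equals $v_k\|\mathbf f_k\|^2$ plus a constant. Therefore $v_k=0$.

(b) Let $\mathbf F'$ be $\mathbf F$ with column $k$ replaced by an independent copy $\mathbf f'_k$. By (9),

$$e^{-G_{\{k\}}(\nu,1)}=\mathbb E\int\sqrt{w_\nu(\mathbf r|\mathbf F)\,w_\nu(\mathbf r|\mathbf F')}\,d\mathbf r.$$

For $\nu=\delta_{\mathbf a}$, this equals

$$\mathbb E\exp\Big(-\frac{a(k)^2\|\mathbf f_k-\mathbf f'_k\|^2}{8\sigma^2}\Big)=e^{-u_k(\mathbf a)},\qquad u_k(\mathbf a)=\frac M2\log\Big(1+\frac{a(k)^2}{2\sigma^2}\Big).$$

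For general $\nu$, the Cauchy–Schwarz inequality gives

$$\sqrt{w_\nu(\mathbf r|\mathbf F)\,w_\nu(\mathbf r|\mathbf F')}\ge\int\sqrt{\varphi_\sigma(\mathbf r-\mathbf F\mathbf a)\,\varphi_\sigma(\mathbf r-\mathbf F'\mathbf a)}\,d\nu.$$

It follows that

$$G_{\{k\}}(\nu,1)\le-\log\int e^{-u_k}d\nu\le\int u_k\,d\mu+D(\mu\|\nu). \tag{22}$$

With (11), this proves the upper bound.

If $\mu$ has finite support, then (F3) and (20) with $\nu=\delta_{\mathbf a}$ show that every $Q\in\mathcal Q(\mu)$ satisfies

$$\Delta(Q)+\Phi_{\{k\}}(Q)\ge\int\big[D(Q_{\mathbf a}\|P_{\mathbf a})+\Phi_{\{k\}}(Q_{\mathbf a})\big]d\mu-H(\mu)\ge\int u_k\,d\mu-H(\mu).$$

With (F2), this proves the lower bound.

(c) Put $t=1/\sigma$, and let $\mathbf z\sim\Gamma$ be independent of $\mathbf F$ and $\mathbf F'$. Define

$$\xi=\int\exp\Big(t\langle\mathbf z,\mathbf F\mathbf a\rangle-\frac{t^2}2\|\mathbf F\mathbf a\|^2\Big)d\mu,$$

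and define $\xi'$ in the same way from $\mathbf F'$. Both have mean one, and $e^{-G_{\{k\}}(\mu,1)}=\mathbb E\sqrt{\xi\xi'}$. Since $x\ge1-e^{-x}$,

$$G_{\{k\}}(\mu,1)\ge\tfrac12\mathbb E\big(\sqrt\xi-\sqrt{\xi'}\big)^2. \tag{23}$$

Fix $\mathbf z$, $\mathbf F$ and $\mathbf F'$. The finite second moment of $\mu$ permits two differentiations in $t$ under the integral. Put $\mathbf H=\mathbf z\mathbf z^{\rm T}-\mathbf I$, $m_k=\int a(k)\,d\mu$ and

$$Y(\mathbf f)=v_k\mathbf f^{\rm T}\mathbf H\mathbf f+2\sum_{l\ne k}\Big(\int a(l)a(k)\,d\mu\Big)\mathbf f_l^{\rm T}\mathbf H\mathbf f.$$

As $t\to0$, both $\xi$ and $\xi'$ tend to one, and

$$\xi-\xi'=t\,m_k\langle\mathbf z,\mathbf f_k-\mathbf f'_k\rangle+\tfrac{t^2}2\big(Y(\mathbf f_k)-Y(\mathbf f'_k)\big)+o(t^2).$$

If $m_k\ne0$, then (23) and Fatou's lemma give $t^{-4}G_{\{k\}}(\mu,1)\to\infty$. If $m_k=0$, they give

$$\liminf_{t\to0}t^{-4}G_{\{k\}}(\mu,1)\ge\tfrac1{16}\mathbb E\operatorname{Var}_{\mathbf f_k}Y(\mathbf f_k)\ge\tfrac18v_k^2\,\mathbb E\operatorname{tr}\mathbf H^2=\tfrac{M(M+1)}8v_k^2.$$

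Here we used that the linear and quadratic parts of $Y$ are uncorrelated, and that $\operatorname{Var}(\mathbf f^{\rm T}\mathbf H\mathbf f)=2\operatorname{tr}\mathbf H^2$ for $\mathbf f\sim\Gamma$. Taking $\nu=\mu$ in (11) completes the proof. Q.E.D.
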